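\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\BP}{\operatorname{BetaPrime}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}

\title{Minimaxity and Critical Depth of\\ Hierarchical Bayesian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coulson and Wells obtained an admissible minimax estimator of a $p$-variate normal mean from a deep ReLU Bayesian neural network. In their construction the layer scales depend on the hidden weights in a way that cancels the network, and the prior atom at zero is discarded. We remove both restrictions and study ordinary hierarchical priors, in which the weights are independent Gaussians given the scales. If the atom is discarded, then for every architecture and every $p\ge5$ a range of suitably scaled beta-prime hyperpriors, including the half-Cauchy, gives admissible minimax rules. The permitted tail index is sharp. If the atom is kept, there is a threshold: an explicit index of the widths decides, up to factors depending only on $p$, whether any hyperprior gives a minimax rule. For fixed $p$ and width $n$, the critical depth is of order $n^2$. For fixed $n$ and large $p$, it is asymptotic to $p\log(e/2)/(2|\log(1-2^{-n})|)$. We prove corresponding results for predictive densities under Kullback--Leibler loss.
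\end{abstract}

\section{Introduction}

A Bayesian neural network (BNN) usually has independent Gaussian weights in each layer. The scales of these weights are either fixed or drawn from a hyperprior \cite{Neal}. Coulson and Wells \cite{CW} proposed to assess such choices by the risk of the induced Bayes rule in the normal location model. They proved that fixed scales never give a minimax rule. Their main positive result, Theorem 3.1, states that the rule is minimax for $p\ge5$ when the \emph{effective} output variance has the $\BP(1,p/2-2)$ law. They also proved admissibility, treated predictive densities, and asked for broader families of minimax hyperpriors.

Two features limit what that theorem says about networks. First, the effective variance is the product of the layer variances and a random factor $S$ produced by the hidden layers. Its law is prescribed in \cite{CW} by dividing the output variance by $S$. The weights are then no longer independent Gaussians given the scales, and the prior on the output is that of Strawderman \cite{Str} for every architecture. Second, a ReLU network returns zero with positive probability, and \cite{CW} deletes this atom.

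We study the usual hierarchy, in which the scales are drawn first and the hidden layers do not cancel. There are three main results.
\begin{enumerate}
\item Theorem \ref{thm:crit} is an explicit condition under which a $\BP(1,p/2-2)$ variance stays minimax after multiplication by an arbitrary independent factor $T\ge0$. The theorem of \cite{CW} is the case $T\equiv1$.
\item Theorem \ref{thm:all} deletes the atom, as \cite{CW} does. It shows that every architecture then has admissible minimax hierarchical priors, and identifies the exact range of tail indices in a beta-prime family.
\item Theorem \ref{thm:main} keeps the atom. It determines, up to constants depending on $p$, which architectures can be made minimax by any hyperprior on the scales. For width $n$ the boundary lies at depth of order $n^2$.
\end{enumerate}

Minimaxity under normal variance mixtures has a long history. The conditions of Fourdrinier, Strawderman and Wells \cite{FSW} require $-(1+v)g'(v)/g(v)$ to be bounded above, where $g$ is the mixing density; see \cite{FSW2} for further constructions. This excludes a pole at the origin, and a hierarchical ReLU prior always has one. Maruyama \cite{Mar} and Maruyama and Matsuda \cite{MM} allow poles within the beta-prime family, and \cite{MM} proves that the standard half-Cauchy prior is minimax for $p\ge7$. Our mixing laws are continuous mixtures of rescaled beta-prime laws, and Stein's minimaxity condition is not preserved by mixing. Bhagwat, Strawderman and George \cite{BSG} recently overcame this difficulty for finite mixtures of \emph{translates} of one prior. Like them, we treat an inner and an outer region separately and inflate the scale. Our components, however, have scales ranging down to zero, and some of them are not minimax. The law of a finite ReLU network at one input is known \cite{ZP,Noci}, as is the role of the sum of reciprocal widths in its logarithmic fluctuations \cite{HN}.

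The rest of Section 1 fixes the setting. Sections 2, 3 and 4 contain the three results above, and Section 5 treats prediction. The main text outlines the arguments, and the Supplementary Material contains complete proofs.

\subsection{Notation}

Throughout, $p\ge5$ and
\[
q=\tfrac p2-1,\qquad b=\tfrac p2-2,\qquad \lambda=\tfrac12\|\by\|^2,\qquad \phi_w(\lambda)=w^{-p/2}e^{-\lambda/w}.
\]
We write radial functions of $\by\in\mathbb R^p$ as functions of $\lambda$, while $\Delta$ remains the Laplacian in $\by$. Thus $\Delta f=2\lambda f''+pf'$. The $\BP(\alpha_0,\alpha_1)$ density is proportional to $w^{\alpha_0-1}(1+w)^{-\alpha_0-\alpha_1}$. The letter $B$ denotes a $\BP(1,b)$ variable, with density $b(1+w)^{-q}$, independent of the other factors in any product where it appears. Unsubscripted $c$ and $C$ are positive constants that may change between occurrences.

\subsection{Decision problem}

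We observe $\bY\sim N_p(\bt,I_p)$ and use the risk $R(\bt,\delta)=\E_{\bt}\|\delta(\bY)-\bt\|^2$. The minimax risk is $p$. Suppose that $\bt\mid V\sim N_p(\boldsymbol 0,VI_p)$ for a random variance $V\ge0$. The marginal density is proportional to $m(\lambda)=\E\phi_{1+V}(\lambda)$, and the Bayes rule is
\[
\delta_V(\by)=a(\lambda)\by,\qquad a(\lambda)=1+\frac{m'(\lambda)}{m(\lambda)}=\E\Big[\frac V{1+V}\,\Big|\,\bY=\by\Big].
\]
Since $|m^{(j)}|\le m$ for all $j$, Stein's identity \cite{Stein} applies:
\begin{equation}\label{eq:sure}
R(\bt,\delta_V)=p+4\,\E_{\bt}\big[\Delta\sqrt m/\sqrt m\,\big].
\end{equation}
We say that $V$ satisfies \emph{Stein's condition} if $\Delta\sqrt m\le0$ on $\mathbb R^p$. In that case $\delta_V$ is minimax. It is also admissible, because it is the almost everywhere unique Bayes rule of a proper prior and has finite Bayes risk.

\subsection{Prior}

Fix an input $\bx\ne\boldsymbol 0$, a depth $d\ge2$ and hidden widths $n_1,\dots,n_{d-1}$. The network, which is that of \cite{CW}, is
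\[
\boldsymbol h_1=W_1\bx,\qquad \boldsymbol h_\ell=W_\ell\operatorname{ReLU}(\boldsymbol h_{\ell-1})\quad(2\le\ell\le d),\qquad \bt=\boldsymbol h_d\in\mathbb R^p .
\]
A \emph{hyperprior} is any probability law for $(\sigma_1,\dots,\sigma_d)$ on $(0,\infty)^d$. Given the scales, all weights are independent, and the entries of $W_\ell$ are $N(0,\sigma_\ell^2)$. The following known representation \cite{ZP,Noci,CW} includes the atom.

\begin{lemma}\label{lem:rep}
The prior is $\bt\mid V\sim N_p(\boldsymbol0,VI_p)$ with
\[
V=HS,\qquad H=\|\bx\|^2\prod_{\ell=1}^d\sigma_\ell^2,\qquad S=\prod_{\ell=1}^{d-1}X_\ell .
\]
Here $K_\ell\sim\operatorname{Bin}(n_\ell,1/2)$ and $X_\ell\mid K_\ell\sim\chi^2_{K_\ell}$, with $\chi_0^2=0$. The pairs $(K_\ell,X_\ell)$ are independent of each other and of the scales.
\end{lemma}

\section{A minimax criterion that is preserved by mixing}

Let $m_s(\lambda)=\E\phi_{1+sB}(\lambda)$ for $s\ge0$. The variance $TB$ has marginal $\E m_T$, so we look for a sufficient condition that is linear in the marginal. Define
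\[
\cA_km=\lambda m''+\Big(\frac p2+k\lambda\Big)m'+\frac{k^2\lambda}2m,\qquad \cJ=(D+q)(D+2q),\qquad D=\lambda\frac d{d\lambda}.
\]

\begin{lemma}\label{lem:lin}
For positive $m\in C^2[0,\infty)$ and every real $k$,
\begin{equation}\label{eq:square}
\sqrt m\,\Delta\sqrt m=\cA_km-\frac{\lambda}{2m}(m'+km)^2 .
\end{equation}
Hence $\Delta\sqrt m\le0$ wherever $\cA_1m\le0$, and wherever $\lambda>0$ and $\cJ m\le0$.
\end{lemma}

The identity is the completion of the square that underlies the variational formula for Fisher information. To apply it to the components $m_s$, put $A=(2q)^{2q+1}e^{-2q}$ and
\[
J_s(\lambda)=\frac{\lambda^{2q+1}\cJ m_s(\lambda)}{q(q+1)A},\qquad
\omega(s)=\frac{(s-1)_+\,s^{b}}{(s+1)^{q+2}},\qquad
\kappa_p=\frac{p-4}{3p^{5/2}}\Big(\frac e2\Big)^{q}.
\]

\begin{lemma}\label{lem:comp}
\begin{enumerate}
\item[(a)] If $s\ge0$ and $\lambda\le2q$, then $\cA_1m_s(\lambda)\le0$.
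\item[(b)] If $0\le s<1$ and $\lambda\ge2q$, then $J_s(\lambda)\le\frac32p^2$.
\item[(c)] If $s\ge1$ and $\lambda\ge2q$, then $J_s(\lambda)\le-\gamma(s,\lambda)$, where
\[
\gamma(s,\lambda)=\frac{bs^b(s-1)}A\int_0^\lambda t^{2q}\Big(1+\frac{(s-1)t}\lambda\Big)^{-q-2}e^{-t}\,dt .
\]
This function is nondecreasing in $\lambda$, and $\gamma(s,2q)\ge\frac32p^2\kappa_p\,\omega(s)$.
\end{enumerate}
\end{lemma}

Components with $s<1$ may therefore violate the linear inequality, but only by a bounded amount. Components with $s>1$ satisfy it with a margin that is uniform in $\lambda$. Averaging gives the criterion.

\begin{theorem}\label{thm:crit}
Let $T\ge0$ be any random variable such that
\begin{equation}\label{eq:crit}
\Pb(T<1)\le\kappa_p\,\E\,\omega(T).
\end{equation}
Then $V=TB$ satisfies Stein's condition, so $\delta_V$ is minimax and admissible.
\end{theorem}

Condition \eqref{eq:crit} holds for every $T\ge1$. The case $T\equiv1$ is Theorem 3.1 of \cite{CW}, and constants $T\ge1$ give the inequality behind their Theorem 4.1. In general $T$ need not have a density or any moments, and it may have an atom at zero. We have not optimized the polynomial factor in $\kappa_p$. The exponential factor cannot be improved, since that would make the two parts of Theorem \ref{thm:doubling} contradict each other.

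\section{Without the atom, every ReLU architecture can be made minimax}

In this section we condition the prior on $\bt\ne\boldsymbol0$, as in \cite{CW}. A hidden layer may have just one active unit, and so $\Pb(S\le s\mid S>0)$ behaves like $\sqrt s$ near zero, up to a slowly varying factor. When the output scale is large, the mixing density on bounded sets therefore resembles $v^{-1/2}$. We first study this limit.

\begin{lemma}\label{lem:star}
For $p\ge5$, the function $m_*(\lambda)=\int_0^\infty\phi_{1+v}(\lambda)v^{-1/2}dv$ satisfies $\Delta\sqrt{m_*}<0$ on $\mathbb R^p$.
\end{lemma}

The proof truncates a confluent hypergeometric series whose coefficients are eventually positive, a device also used in \cite{MM}. Lemma \ref{lem:star} controls bounded $\lambda$, and Lemma \ref{lem:comp} controls large $\lambda$ uniformly in the scale. Together they give the next result.

\begin{lemma}\label{lem:rv}
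Let $T>0$ have a distribution function that is regularly varying at zero with index $1/2$. There is $\tau_0<\infty$ such that $\tau TB$ satisfies Stein's condition for all $\tau\ge\tau_0$.
\end{lemma}

\begin{theorem}\label{thm:all}
Fix $p\ge5$ and any depth and widths. Let the scales be independent, with
\[
\sigma_d^2/\tau\sim\BP(\alpha_0,\alpha_1),\qquad \tfrac12\le\alpha_0\le1,\quad\alpha_1>0 .
\]
For each $\ell<d$, assume that $\Pb(\sigma_\ell\le t)/t$ has a finite limit, possibly zero, as $t\downarrow0$. Condition the prior on $\bt\neq\boldsymbol0$.
\begin{enumerate}
\item[(i)] If $\alpha_1\le p/2-2$, there is $\tau_0<\infty$ such that, for all $\tau\ge\tau_0$, Stein's condition holds and the Bayes rule is minimax and admissible.
\item[(ii)] If $\alpha_1>p/2-2$ and $\sigma_1,\dots,\sigma_{d-1}$ are constants, the Bayes rule is not minimax for any $\tau$.
\end{enumerate}
\end{theorem}

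Part (i) follows by factoring $B$ out of $\sigma_d^2$ and applying Lemma \ref{lem:rv} to the remaining product. The hidden scales may be constant, half-normal, half-Cauchy or log-normal, or have inverse gamma squares. Taking $(\alpha_0,\alpha_1)=(1,p/2-2)$ puts the law of \cite{CW} directly on the output weight variance. Taking $(1/2,1/2)$ makes $\sigma_d$ half-Cauchy. Thus independent half-Cauchy priors on all the layer scales are minimax for every $p\ge5$, once one of them is sufficiently dispersed.

\section{With the atom, the critical depth is quadratic in the width}

We now use the full prior of Lemma \ref{lem:rep}. For a random variable $S\ge0$, let $\eta(S)$ be the least $\eta$ such that
\[
\Pb(S\le2s)\le(1+\eta)\,\Pb(S\le s)\qquad\text{for all }s>0,
\]
with $\eta(S)=\infty$ if there is none. This doubling constant decides whether a hyperprior can produce minimaxity. The parameter $r\ge1$ below is needed only in Section 5. Put
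\[
\eta_+(p,r)=\frac{12r^2p^2}{\kappa_p},\qquad
\eta_-(p,r)=\frac{(2e)^be^{-\lambda_*}}{56p(p+2)},\qquad
\lambda_*=\Big(\sqrt{r(p+1)}+\sqrt{2\log(4p+8)}\Big)^2 .
\]
For $r=1$, the two thresholds have the same exponential rate:
\begin{equation}\label{eq:rate}
\log\eta_\pm(p,1)=-\frac p2\log\frac e2+O\big(\sqrt{p\log p}\big).
\end{equation}

\begin{theorem}\label{thm:doubling}
Let $S\ge0$ be any random variable.
\begin{enumerate}
\item[(i)] If $\eta(S)>\eta_+(p,r)$, there is $\tau>0$ such that $t\tau SB$ satisfies Stein's condition for all $t\in[1,r]$.
\item[(ii)] If $\eta(S)\le\eta_-(p,r)$, then for every $H>0$ independent of $S$,
\[
R(\bt,\delta_{HS})>p\qquad\text{whenever }p+1\le\|\bt\|^2\le r(p+1).
\]
\end{enumerate}
\end{theorem}

For (i), we choose $\tau$ so that a dyadic interval on which the distribution function of $S$ grows quickly is moved to $(p,2p]$, and apply Theorem \ref{thm:crit}. For (ii), multiplication by $H$ cannot increase $\eta$, and a small $\eta$ forces the Bayes rule to be nearly zero on a large ball. Part (ii) bounds the risk itself, so it does not rely on a failure of Stein's condition. The theorem applies to any network with a Gaussian output layer, whatever its activations or dropout scheme: $S$ is the squared norm of the last feature vector and $H=\sigma_d^2$.

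For the ReLU network we can evaluate $\log(1+\eta(S))$ up to absolute constants. Define
\[
\beta=\sum_{\ell=1}^{d-1}\frac1{n_\ell},\qquad
\varepsilon=\Pb(S=0)=1-\prod_{\ell=1}^{d-1}(1-2^{-n_\ell}),\qquad
\Lambda=\frac1{1-\varepsilon}\sqrt{\frac{\beta}{\log(e/\varepsilon)}} .
\]

\begin{lemma}\label{lem:eta}
There is an absolute constant $c_0>0$ such that, for all depths and widths,
\[
\frac{c_0}\Lambda\le\log\big(1+\eta(S)\big)\le\frac2\Lambda .
\]
\end{lemma}

The form of $\Lambda$ has a simple explanation when $\varepsilon$ is small. On $\{S>0\}$, the variable $\log S$ is roughly normal with variance of order $\beta$. At $z$ standard deviations below the mean, its distribution function has logarithmic slope of order $z/\sqrt\beta$. The atom hides the tail once $z^2$ exceeds a multiple of $\log(1/\varepsilon)$. The proof uses a score identity and concentration inequalities in place of the normal approximation.

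\begin{theorem}\label{thm:main}
For each $p\ge5$ there are constants $0<c_p<C_p<\infty$ such that the following hold for all depths and widths under the full prior.
\begin{enumerate}
\item[(i)] If $\Lambda\le c_p$, then for any fixed hidden scales there is $\tau>0$ such that the hyperprior $\sigma_d^2/\tau\sim\BP(1,p/2-2)$ gives a minimax and admissible Bayes rule.
\item[(ii)] If $\Lambda\ge C_p$, no hyperprior on $(\sigma_1,\dots,\sigma_d)$ gives a minimax Bayes rule.
\end{enumerate}
Both $\log c_p$ and $\log C_p$ equal $\frac p2\log(e/2)+O(\sqrt{p\log p})$.
\end{theorem}

\begin{corollary}\label{cor:depth}
Let all hidden layers have width $n$.
\begin{enumerate}
\item[(a)] For each $p\ge5$ there are positive $c_p'$, $C_p'$ and $n_p'$ such that, for $n\ge n_p'$, a minimax hyperprior exists if $d\le c_p'n^2$, and none exists if $d\ge C_p'n^2$.
\item[(b)] For each $n$ there is $M_n$ such that a minimax hyperprior exists if $d\le d_*-M_n\sqrt{p\log p}$, and none exists if $d\ge d_*+M_n\sqrt{p\log p}$, where
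\[
d_*=\frac{p\log(e/2)}{2\,|\log(1-2^{-n})|}.
\]
\end{enumerate}
\end{corollary}

At the threshold in (a), the atom has mass of order $n^22^{-n}$. Deleting it nevertheless reverses the conclusion: just beyond the threshold no hyperprior works for the full prior, while Theorem \ref{thm:all} supplies many for the conditioned prior.

\section{The threshold in the predictive density problem}

\subsection{Decision problem}

Let $\boldsymbol X\sim N_p(\bt,v_xI_p)$ and $\bY\sim N_p(\bt,v_yI_p)$ be independent. We estimate the density of $\bY$ from $\boldsymbol X$ under Kullback--Leibler risk $R_{KL}$. Put $v_w=v_xv_y/(v_x+v_y)$ and $r=v_x/v_w=1+v_x/v_y$. The flat-prior predictive density $\hat p_U$ is minimax with constant risk \cite{LB}. Let $R_v(\bt,\pi)$ be the quadratic risk of the posterior mean under $\pi$ when the noise variance is $v$. For a prior $\pi$ with finite marginal, the Bayes predictive density $\hat p_\pi$ satisfies \cite{GLX,BGX}
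\begin{equation}\label{eq:kl}
R_{KL}(\bt,\hat p_\pi)-R_{KL}(\bt,\hat p_U)=\frac12\int_{v_w}^{v_x}\frac{R_v(\bt,\pi)-pv}{v^2}\,dv .
\end{equation}

\subsection{Minimaxity and admissibility}

\begin{theorem}\label{thm:kl}
\begin{enumerate}
\item[(i)] In the setting of Theorem \ref{thm:all}(i), $\hat p_\pi$ is minimax and admissible for all $\tau\ge\tau_0v_x$ and all $v_y>0$.
\item[(ii)] Under the full prior, both parts of Theorem \ref{thm:main} hold for $\hat p_\pi$, with $c_p$ and $C_p$ replaced by $c_0/\eta_+(p,r)$ and $4/\eta_-(p,r)$. For fixed $p$ and $r$, the critical depth is again of order $n^2$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

A ReLU BNN can be made minimax and admissible by an ordinary hyperprior, without cancelling its hidden layers. This holds for every architecture when the atom is deleted, and up to depth of order width squared when it is kept. As in \cite{CW}, the results concern the output at a single input. We have not computed $\tau_0$ in Theorem \ref{thm:all}, and for fixed $p$ we locate the critical depth only up to a constant factor. Whether the critical depth divided by $n^2$ converges remains open.

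\clearpage
\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\part*{Supplementary Material}

\section{Proof for Section 1}

\subsection{Proof of Lemma \ref{lem:rep}}
\begin{proof}
Given the scales and the earlier layers, $\boldsymbol h_\ell$ is centered normal with covariance $\sigma_\ell^2\|\operatorname{ReLU}(\boldsymbol h_{\ell-1})\|^2I$, or $\sigma_1^2\|\bx\|^2I$ if $\ell=1$. By positive homogeneity and induction, $\bt$ has the law of $\sqrt H\prod_{\ell<d}\|\operatorname{ReLU}(\boldsymbol Z_\ell)\|\,\boldsymbol Z_d$, where the $\boldsymbol Z_\ell$ are independent standard normal vectors, independent of the scales. Let $K_\ell$ count the positive coordinates of $\boldsymbol Z_\ell$, and put $X_\ell=\|\operatorname{ReLU}(\boldsymbol Z_\ell)\|^2$. The signs and absolute values of the coordinates are independent, which gives the stated laws.
\end{proof}

\section{Proofs for Section 2}

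\subsection{Proof of Lemma \ref{lem:lin}}
\begin{proof}
Direct differentiation gives
\begin{equation}\label{eq:lap}
\sqrt m\,\Delta\sqrt m=\lambda m''+\frac p2m'-\frac{\lambda (m')^2}{2m},
\end{equation}
and \eqref{eq:square} follows by expanding the square. At a point $\lambda>0$, take $k=2q/\lambda$. Since $p/2=q+1$,
\[
\lambda\cA_km=\lambda^2m''+(3q+1)\lambda m'+2q^2m=\cJ m. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:comp}}
\begin{proof}
\emph{Part (a).} We have $\lambda\phi_w''+\frac p2\phi_w'=\partial_w\phi_w$ and $\lambda\phi_w'=-w\partial_w\phi_w-\frac p2\phi_w$. Therefore
\[
\cA_1\phi_{1+v}=-v\,\partial_v\phi_{1+v}+\tfrac12(\lambda-p)\phi_{1+v}.
\]
Taking $v=0$ settles the case $s=0$. Now let $m=\int_0^\infty\phi_{1+v}\,g(v)\,dv$, where $g$ is either $bs^b(s+v)^{-q}$, the density of $sB$, or $v^{-1/2}$. Integration by parts has no boundary terms and gives
\begin{equation}\label{eq:A1}
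\cA_1m=\int_0^\infty\phi_{1+v}\,v g'(v)\,dv+\tfrac12(\lambda-2q)m .
\end{equation}
Since $g'<0$, part (a) follows.

\emph{An identity for $\cJ$.} Write $\cM f(\lambda)=\int_0^1f(u)e^{-\lambda u}\,du/u$. For $s>0$, the substitution $u=1/(1+v)$ gives
\[
m_s=\cM f_s,\qquad f_s(u)=bs^bu^{2q}\{1+(s-1)u\}^{-q}.
\]
If $f\in C^1[0,1]$ and $f(0)=0$, integration by parts gives $D\cM f=f(1)e^{-\lambda}-\cM(uf')$. Applying this twice, for the functions used below,
\begin{equation}\label{eq:JM}
\cJ\cM f=\{(3q-\lambda)f(1)-f'(1)\}e^{-\lambda}+\cM\big[(2q-u\partial_u)(q-u\partial_u)f\big].
\end{equation}

\emph{Part (c).} For $f=f_s$, formula \eqref{eq:JM} reads
\[
\cJ m_s=\frac bs\Big(2q-\lambda-\frac qs\Big)e^{-\lambda}-q(q+1)bs^b(s-1)\int_0^1\frac{u^{2q}e^{-\lambda u}}{\{1+(s-1)u\}^{q+2}}\,du .
\]
The first term is negative for $\lambda\ge2q$. Substituting $t=\lambda u$ in the second gives $J_s\le-\gamma(s,\lambda)$. For $s\ge1$, both the integrand and the range of integration in $\gamma$ are nondecreasing in $\lambda$.

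For $u\ge1/2$ we have $1+(s-1)u\le(s+1)u$. Hence
\[
\gamma(s,2q)\ge be^{2q}\omega(s)\int_{1/2}^1u^{q-2}e^{-2qu}du
=2b\Big(\frac e2\Big)^q\omega(s)\int_0^1\frac{\{(1+x)e^{-x}\}^q}{(1+x)^2}\,dx .
\]
Use $(1+x)e^{-x}\ge e^{-x^2/2}$ and restrict to $x\le q^{-1/2}$. The last integral is then at least $e^{-1/2}/(1+\sqrt q)\ge1/(2\sqrt p)$. Thus $\gamma(s,2q)\ge b(e/2)^qp^{-1/2}\omega(s)=\frac32p^2\kappa_p\omega(s)$.

\emph{Part (b).} We have $\cJ e^{-\lambda u}=Q(\lambda u)e^{-\lambda u}$, where
\[
Q(t)=t^2-(3q+1)t+2q^2\le\max(t^2,2q^2)\qquad(t\ge0).
\]
Let $Q^*=\sup_{t>0}t^{2q+1}Q(t)e^{-t}$. For $j>0$,
\[
\sup_{t>0}t^{2q+j}e^{-t}=\Big(\frac{2q+j}e\Big)^{2q+j}\le\frac A{2q}(2q+j)^j .
\]
Using $j=3$ and $j=1$ gives
\[
Q^*\le A\max\Big\{\frac{(p+1)^3}{p-2},\,q(2q+1)\Big\}\le2.88\,Ap^2 .
\]
As $m_0=e^{-\lambda}$ and $q(q+1)\ge2$, this settles the case $s=0$.

Let $0<s<1$. Comparison of binomial series coefficients shows that
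\[
0\le(1-x)^{-q}-1-qx\le\tfrac12q(q+1)x^2(1-x)^{-q}\qquad(0\le x<1).
\]
Taking $x=(1-s)u$, we can write $f_s=bs^bu^{2q}+qbs^b(1-s)u^{2q+1}+\tilde f$, where $\tilde f\ge0$ and
\[
\int_0^1\frac{\tilde f(u)}{u^{2q+2}}du\le\frac{q(q+1)}2bs^b(1-s)^2\int_0^1\frac{du}{\{1-(1-s)u\}^{q}}=\frac{q(q+1)}2(1-s)(1-s^b).
\]
Differentiating under the integral sign,
\[
\lambda^{2q+1}\cJ\cM\tilde f=\int_0^1\frac{\tilde f(u)}{u^{2q+2}}(\lambda u)^{2q+1}Q(\lambda u)e^{-\lambda u}du\le\frac{q(q+1)}2Q^* .
\]
For the other two terms and $\lambda\ge2q$, formula \eqref{eq:JM} gives
\begin{align*}
\cJ\cM[u^{2q}]&=(q-\lambda)e^{-\lambda}\le0,\\
\cJ\cM[u^{2q+1}]&=(q-1-\lambda)e^{-\lambda}+(q+1)\cM[u^{2q+1}]\le(q+1)\,(2q)!\,\lambda^{-2q-1}.
\end{align*}
Finally, $bs^b(1-s)\le-s^b\log s^b\le1/e$, and $(2q)!\le eA$ by Stirling's bound. Adding the three terms gives $J_s\le1+1.44p^2\le\frac32p^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:crit}}
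\begin{proof}
The marginal is $m=\E m_T$. All $\lambda$-derivatives of $m_s$ are bounded by one, so they commute with the expectation. For $\lambda\le2q$, Lemma \ref{lem:comp}(a) gives $\cA_1m\le0$. For $\lambda\ge2q$, parts (b) and (c) give
\[
\E J_T(\lambda)\le\tfrac32p^2\{\Pb(T<1)-\kappa_p\E\omega(T)\}\le0,
\]
so $\cJ m\le0$. Lemma \ref{lem:lin} completes the proof.
\end{proof}

\section{Proofs for Section 3}

\subsection{Proof of Lemma \ref{lem:star}}
\begin{proof}
Put $\psi=-m_*'/m_*\in(0,1)$. By \eqref{eq:A1}, $\cA_1m_*=\frac12(\lambda-p+1)m_*$. Then \eqref{eq:square} gives
\[
2\Delta\sqrt{m_*}/\sqrt{m_*}=\lambda\psi(2-\psi)-(p-1).
\]
Since $(2+\psi)(2-\psi)<4$, it suffices to prove
\begin{equation}\label{eq:goal}
2+\psi-\frac{4\lambda\psi}{p-1}>0 .
\end{equation}

Substituting $v/(1+v)$ as the variable of integration shows that $e^\lambda m_*$ is proportional to the moment generating function of the $\operatorname{Beta}(\frac12,\frac{p-1}2)$ law, namely
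\[
\Phi(\lambda)=\sum_{i\ge0}\rho_i\lambda^i,\qquad \rho_i=\frac1{i!}\prod_{j=0}^{i-1}\frac{2j+1}{p+2j}.
\]
Thus $\psi\Phi=\Phi-\Phi'$. The recursion $(i+1)\rho_{i+1}=\rho_i(2i+1)/(p+2i)$ gives
\[
\psi\Phi=\sum_{i\ge0}\frac{p-1}{p+2i}\rho_i\lambda^i,\qquad
\frac{\lambda\psi\Phi}{p-1}=\sum_{i\ge0}\frac i{2i-1}\rho_i\lambda^i .
\]
With $x=\lambda/p$, the left side of \eqref{eq:goal} multiplied by $\Phi$ is therefore
\[
\sum_{i\ge0}e_ix^i,\qquad e_i=p^i\rho_i\Big(\frac{p-1}{p+2i}-\frac2{2i-1}\Big).
\]
For integers $p\ge5$,
\[
e_0=3-\frac1p\ge2.8,\qquad e_1=\frac{p-1}{p+2}-2\ge-\frac{10}7,\qquad e_2=\frac{p(p-11)}{2(p+2)(p+4)}\ge-\frac5{21}.
\]
Also $e_3=-25/693$ for $p=5$, and $e_3>0$ for $p\ge6$. For $i\ge4$, both $p^i\rho_i$ and the bracket are positive and increasing in $p$. Their values at $p=5$ give
\[
e_5\ge\frac{3125}{5720}\cdot\frac2{45}>0.024,\quad
e_6\ge\frac{15625}{46800}\cdot\frac{10}{187}>0.017,\quad
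e_7\ge\frac{78125}{428400}\cdot\frac{14}{247}>0.01 .
\]
Hence the series is at least
\[
P(x)=2.8-1.43x-0.24x^2-0.04x^3+0.024x^5+0.017x^6+0.01x^7 .
\]
For $0\le x\le1.4$, the negative terms total less than $2.6$ in absolute value, so $P(x)>0$. For $x\ge1.4$, we use
\[
0.024x^5\ge0.04x^3,\qquad 0.017x^6+0.01x^7\ge0.03x^6,\qquad 1.43x\le1.1+0.47x^2 .
\]
These give $P(x)\ge1.7+0.03x^6-0.71x^2$. This is positive, because the AM--GM inequality gives $0.85+0.85+0.03x^6\ge0.8x^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rv}}
\begin{proof}
Let $F$ be the distribution function of $T$, and let $\mu_\tau$ be the law of $\tau T$ divided by $F(1/\tau)$. Then $\mu_\tau[0,1]=1$, and $\mu_\tau[0,s]\to\sqrt s$ for every $s$ as $\tau\to\infty$. So $\mu_\tau$ converges weakly on each $[0,M]$ to $\mu(ds)=\frac12s^{-1/2}ds$.

Potter's bound \cite[Theorem 1.5.6]{BGT} gives $x_0>0$ such that $F(y)/F(x)\le2(y/x)^{3/4}$ for $0<x\le y\le x_0$. Since $F\le1$, it follows that
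\begin{equation}\label{eq:potter}
\mu_\tau[0,s]\le 2s^{3/4}/F(x_0)\qquad(s\ge1,\ \tau\ge1/x_0).
\end{equation}
The marginal for $\tau TB$ is proportional to $\bar m_\tau=\int m_s\,\mu_\tau(ds)$.

\emph{Large $\lambda$.} As $\lambda\to\infty$, $\gamma(s,\lambda)$ increases to a positive multiple of $s^b(s-1)$, whose $\mu$-integral over $[1,\infty)$ is infinite. By monotone convergence, there are $M$ and $\lambda_0\ge2q$ with $\int_1^M\gamma(s,\lambda_0)\mu(ds)>\frac32p^2$. The same inequality holds with $\mu_\tau$ for all large $\tau$. For such $\tau$ and every $\lambda\ge\lambda_0$, Lemma \ref{lem:comp} gives
\[
\int J_s(\lambda)\mu_\tau(ds)\le\tfrac32p^2-\int_1^M\gamma(s,\lambda_0)\mu_\tau(ds)<0 .
\]
By Lemma \ref{lem:lin}, $\Delta\sqrt{\bar m_\tau}\le0$ for $\lambda\ge\lambda_0$.

\emph{Bounded $\lambda$.} For $j=0,1,2$, the function $m_s^{(j)}(\lambda)$ is jointly continuous on $[0,\infty)^2$. The density of $sB$ is at most $b/s$, so $|m_s^{(j)}|\le b/(qs)\le1/s$. By \eqref{eq:potter}, the range $s>M$ contributes at most $CM^{-1/4}$ to $|\bar m_\tau^{(j)}|$, uniformly in $\lambda$ and large $\tau$. Hence $\bar m_\tau$ converges in $C^2[0,\lambda_0]$ to
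\[
\int m_s\,\mu(ds)=\tfrac12\E[B^{-1/2}]\,m_* ,
\]
where $0<\E[B^{-1/2}]<\infty$. By \eqref{eq:lap} and the strict inequality in Lemma \ref{lem:star}, $\Delta\sqrt{\bar m_\tau}<0$ on $[0,\lambda_0]$ for all large $\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}
\begin{proof}
Conditioning on $\bt\ne\boldsymbol0$ conditions each $X_\ell$ to be positive and preserves independence.

\emph{Part (i).} A $\BP(\alpha_0,\alpha_1)$ variable is a ratio of independent gamma variables with shapes $\alpha_0$ and $\alpha_1$. By the beta--gamma factorization, it has the law of $B\zeta_0/\zeta_1$, where $\zeta_0\sim\operatorname{Beta}(\alpha_0,1-\alpha_0)$ and $\zeta_1\sim\operatorname{Beta}(\alpha_1,b-\alpha_1)$ are independent. A beta variable with second parameter zero is read as $1$. Thus $V$ has the law of $\tau TB$, with
\[
T=\|\bx\|^2\,\zeta_0\,\zeta_1^{-1}\prod_{\ell<d}\sigma_\ell^2X_\ell .
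\]
For each factor $\zeta$ of this product, $\Pb(\zeta\le s)/\sqrt s$ has a finite limit as $s\downarrow0$. The limit is positive for $X_\ell$, because $\Pb(K_\ell=1)>0$.

We use the product theorem of Embrechts and Goldie \cite{EG}, stated here for reciprocals. Let two independent positive variables have distribution functions $F_1$ and $F_2$. Suppose that $F_1$ is regularly varying at zero with index $\alpha>0$, and that $F_2$ is either regularly varying with the same index or $o(F_1)$. Then the distribution function of the product is regularly varying at zero with index $\alpha$.

Start from $X_1$ and multiply by one factor at a time. Each partial product has distribution function at least $c\sqrt s$ near zero, so the theorem applies at each step with $\alpha=1/2$. Lemma \ref{lem:rv} now proves (i).

\emph{Part (ii).} Here $V$ is a $\BP(\alpha_0,\alpha_1)$ variable multiplied by an independent $T>0$ with all positive moments finite. Its density $g$ satisfies
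\[
v^{1+\alpha_1}g(v)=C\,\E\Big[T^{\alpha_1}\Big(\frac v{T+v}\Big)^{\alpha_0+\alpha_1}\Big]\longrightarrow C\,\E T^{\alpha_1}\qquad(v\to\infty).
\]
So the density of $1/(1+V)$ is asymptotic to $C'u^{\alpha_1-1}$ at zero, for some $C'>0$. With $\nu=p/2+\alpha_1$, the Abelian theorem for Laplace transforms gives $(-1)^jm^{(j)}(\lambda)\sim C'\Gamma(\nu+j)\lambda^{-\nu-j}$ for $j=0,1,2$. By \eqref{eq:lap},
\[
\lambda\,\frac{\Delta\sqrt m}{\sqrt m}\longrightarrow\nu(\nu+1)-\frac{p\nu}2-\frac{\nu^2}2=\frac{\nu(\alpha_1-b)}2>0 .
\]
In particular, the continuous function $\Delta\sqrt m/\sqrt m$ is bounded. Split the expectation in \eqref{eq:sure} according to whether $\|\bY-\bt\|\le\|\bt\|/2$. For large $\|\bt\|$ this gives
\[
R(\bt,\delta_V)-p\ge c\|\bt\|^{-2}-Ce^{-c\|\bt\|^2}>0. \qedhere
\]
\end{proof}

\section{Proofs for Section 4}

\subsection{Proof of Theorem \ref{thm:doubling}}
\begin{proof}
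\emph{Part (i).} Choose $s$ with $\Pb(s<S\le2s)>\eta_+(p,r)\Pb(S\le s)$, and put $\tau=p/s$. Let $T=t\tau S$ with $1\le t\le r$. For $x\ge p$,
\[
x^2\omega(x)=(1-1/x)(1+1/x)^{-q-2}\ge\tfrac45e^{-7/10}>\tfrac13 .
\]
On $\{s<S\le2s\}$ we have $p\le T\le2rp$, and hence $\omega(T)\ge1/(12r^2p^2)$. Therefore
\[
\kappa_p\E\omega(T)\ge\frac{\Pb(s<S\le2s)}{\eta_+(p,r)}\ge\Pb(S\le s)\ge\Pb(T<1),
\]
and Theorem \ref{thm:crit} applies.

\emph{Part (ii).} Write $\eta=\eta_-(p,r)$, and note that $\eta\le1$. Let $G$ be the distribution function of $V=HS$. Conditioning on $H$ gives
\begin{equation}\label{eq:G}
G(2v)\le(1+\eta)G(v)\le2G(v)\qquad(v>0).
\end{equation}
In particular $G(1)>0$. With $L(v)=(1+v)^{-p/2}e^{\lambda v/(1+v)}$, the shrinkage multiplier is
\[
a(\lambda)=\frac{\int\frac v{1+v}L(v)\,dG(v)}{\int L(v)\,dG(v)} .
\]
By \eqref{eq:G}, the denominator is at least $e^{-1/2}G(1/p)\ge e^{-1/2}G(1)/(2p)$.

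For the numerator, let $\lambda\le\lambda_*$ and $u=1/(1+v)$. Since $\lambda_*\ge2b$, we have $u^be^{-\lambda_*u}\le(2e)^{-b}$. Thus
\[
\frac v{1+v}L(v)=\frac v{(1+v)^3}\,u^be^{\lambda(1-u)}\le\min(v,v^{-2})\,e^{\lambda_*}(2e)^{-b}.
\]
By \eqref{eq:G}, the interval $(2^j,2^{j+1}]$ has mass at most $\eta\max(1,2^j)G(1)$ for each $j\in\mathbb Z$. Summing over $j$ gives $\int\min(v,v^{-2})\,dG\le4\eta G(1)$. Since $8\sqrt e<14$, we conclude that
\begin{equation}\label{eq:asmall}
a(\lambda)\le14p\,\eta\,e^{\lambda_*}(2e)^{-b}=\frac1{4p+8}\qquad(\lambda\le\lambda_*).
\end{equation}

Let $\vartheta=\|\bt\|^2$ and $\mu=r(p+1)$, so that $p+1\le\vartheta\le\mu$. For $0<t<1$,
\[
\log\E_{\bt}e^{t\|\bY\|^2/2}=-\frac p2\log(1-t)+\frac{\vartheta t}{2(1-t)}\le\frac{\mu t}{1-t}.
\]
Chernoff's bound with $1-t=\sqrt{\mu/\lambda_*}$ gives
\[
\Pb_{\bt}(\|\bY\|^2/2>\lambda_*)\le e^{-(\sqrt{\lambda_*}-\sqrt\mu)^2}=(4p+8)^{-2}.
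\]
Together with \eqref{eq:asmall} and $0\le a\le1$, this gives $\E_{\bt}a^2\le2(4p+8)^{-2}$. Also $\E_{\bt}(\bt^\top\bY)^2=\vartheta^2+\vartheta\le(\vartheta+1)^2$. By the Cauchy--Schwarz inequality,
\[
R(\bt,\delta_V)\ge\vartheta-2\E_{\bt}[a\,\bt^\top\bY]\ge\vartheta-\frac{\vartheta+1}{\sqrt2\,(p+2)}\ge p+1-\frac1{\sqrt2}>p. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:eta}}
\begin{proof}
All constants in this proof are absolute. Put $z=\sqrt{\log(e/\varepsilon)}\ge1$, so that $1/\Lambda=(1-\varepsilon)z/\sqrt\beta$. Rescaling $S$ does not change $\eta(S)$, so we take $S=\prod_\ell U_\ell$ with $U_\ell=2X_\ell/n_\ell$. A subscript $+$ denotes conditioning on $S>0$; the layers remain independent under this conditioning. Let
\[
F_+(x)=\Pb_+(\log S\le x),\qquad F(x)=\Pb(S\le e^x)=\varepsilon+(1-\varepsilon)F_+(x).
\]
Then $\log(1+\eta(S))=\sup_x\{\log F(x+\log2)-\log F(x)\}$.

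\emph{Upper bound.} We express the density of a sum through a weighted sum of scores, as in the proof of Stam's inequality \cite{Bla}. Condition on $K=(K_\ell)$, with all $K_\ell\ge1$, and let $F_K$ be the conditional distribution function of $\log S$. The variable $\xi_\ell=\log U_\ell$ has a smooth density $f_\ell$ with $(\log f_\ell)'(\xi_\ell)=(K_\ell-X_\ell)/2$. The weights $w_\ell=1/(\beta n_\ell)$ sum to one, so
\[
F_K(x+h)=\int\mathbf 1\Big\{\sum_\ell y_\ell\le x\Big\}\prod_\ell f_\ell(y_\ell+hw_\ell)\,dy .
\]
The $f_\ell$ and their derivatives decay at least exponentially. We may therefore differentiate at $h=0$, which gives
\[
F_K'(x)=\E[\Psi\,\mathbf1\{\log S\le x\}\mid K],\qquad\Psi=\sum_\ell w_\ell\frac{K_\ell-X_\ell}2 .
\]
For $t\ge0$,
\[
\E[e^{t(K_\ell-X_\ell)/2}\mid K]=\Big(\frac{e^t}{1+t}\Big)^{K_\ell/2}\le e^{n_\ell t^2/4},
\qquad\text{so}\qquad \E[e^{t\Psi}\mid K]\le e^{t^2/(4\beta)}.
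\]
Put $\alpha=z/\sqrt\beta$ and $t=2z\sqrt\beta$. Since $y_+\le e^{ty}/t$,
\[
\E[(\Psi-\alpha)_+\mid K]\le\frac{e^{-z^2}}{2z\sqrt\beta}\le\alpha\varepsilon .
\]
Hence $F_K'\le\alpha(F_K+\varepsilon)$, and averaging over $K$ gives $F_+'\le\alpha(F_++\varepsilon)$. Both $F_+$ and $\varepsilon$ are at most $F$. Thus $F'\le2(1-\varepsilon)\alpha F=2F/\Lambda$, which proves the upper bound.

\emph{Lower bound, Step 1: two facts about $z$.} Let $n_{\min}=\min_\ell n_\ell$. We claim that
\begin{equation}\label{eq:z}
z^2\le1+n_{\min},\qquad z^2\beta\ge\tfrac12 .
\end{equation}
The first inequality holds because $\varepsilon\ge2^{-n_{\min}}$. The second is clear if $\beta\ge1/2$. Otherwise every $n_\ell\ge1/\beta>2$. Since $x2^{-x}$ decreases on $[2,\infty)$,
\[
\varepsilon\le\sum_\ell n_\ell^{-1}\,n_\ell2^{-n_\ell}\le2^{-1/\beta},
\]
and so $z^2\beta\ge\log2$.

\emph{Step 2: moments of one layer.} The variable $U_\ell$ is an average of $n_\ell$ independent copies of $2\operatorname{ReLU}(Z)^2$ with $Z\sim N(0,1)$. These have mean one and exponential tails. Bernstein's inequality \cite[Chapter 2]{Ver} and expansion of the sixth moment give
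\begin{equation}\label{eq:bern}
\Pb(|U_\ell-1|>y)\le2e^{-cn_\ell y^2}\quad(0<y\le1),\qquad\E(U_\ell-1)^6\le Cn_\ell^{-3}.
\end{equation}
By convexity, $\E(\chi_k^2/k)^{-3/8}\le\E(\chi_1^2)^{-3/8}<\infty$ for all $k\ge1$. Also $\E[n_\ell/(K_\ell+1)]\le2$ and $\Pb(U_\ell>0)\ge1/2$. Writing $U_\ell=(X_\ell/K_\ell)(2K_\ell/n_\ell)$, we obtain $\E_+U_\ell^{-3/8}\le C$.

Now $\cosh(\frac14\log y)-1\le(y-1)^2y^{-1/4}$ for $y>0$. H\"older's inequality with exponents $3$ and $3/2$ therefore gives $\E_+\cosh(\xi_\ell/4)\le1+C/n_\ell$. By the power series of $\cosh$,
\[
\E_+\xi_\ell^2\le C/n_\ell,\qquad\E_+\cosh(t\xi_\ell)\le1+Ct^2/n_\ell\quad(|t|\le\tfrac14).
\]
Let $\xi_\ell'$ be an independent copy of $\xi_\ell$. Jensen's inequality, symmetry and convexity give
\[
\E_+e^{t(\xi_\ell-\E_+\xi_\ell)}\le\E_+\cosh t(\xi_\ell-\xi_\ell')\le\E_+\cosh(2t\xi_\ell).
\]
With $\mu_+=\E_+\log S$, it follows that
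\begin{equation}\label{eq:mgf}
\operatorname{Var}_+(\log S)\le C\beta,\qquad\E_+e^{t(\log S-\mu_+)}\le e^{C\beta t^2}\quad(|t|\le\tfrac18).
\end{equation}

\emph{Step 3: concentration.} We show that, for some real $\mu$ and with $\log0=-\infty$,
\begin{equation}\label{eq:conc}
\Pb\big(|\log S-\mu|\ge z\sqrt\beta\big)\le Ce^{-cz^2}.
\end{equation}
If $z^2\le\beta$, take $\mu=\mu_+$. Apply Chernoff's bound to \eqref{eq:mgf} with $|t|$ a small absolute multiple of $z/\sqrt\beta$, and add $\Pb(S=0)=e^{1-z^2}$.

If $z^2>\beta$, let $\tilde U_\ell$ be the point of $[1/2,2]$ nearest to $U_\ell$. Since $|\log\tilde U_\ell|\le\min(\log2,2|U_\ell-1|)$, inequality \eqref{eq:bern} gives $\Pb(|\log\tilde U_\ell|>y)\le2e^{-cn_\ell y^2}$ for all $y>0$. By Hoeffding's inequality for independent sub-Gaussian variables \cite[Chapter 2]{Ver}, $\sum_\ell\log\tilde U_\ell$ deviates from its mean $\mu$ by at least $z\sqrt\beta$ with probability at most $2e^{-cz^2}$. This sum differs from $\log S$ with probability at most
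\[
\sum_\ell2e^{-cn_\ell}\le C\beta e^{-cn_{\min}/2}\le Cz^2e^{-c(z^2-1)/2},
\]
by \eqref{eq:bern} and \eqref{eq:z}. This proves \eqref{eq:conc}.

\emph{Step 4: conclusion.} We claim that there are $x_0<x_1$ with
\[
x_1-x_0\le Cz\sqrt\beta,\qquad\log F(x_1)-\log F(x_0)\ge c(1-\varepsilon)z^2 .
\]
If $z$ exceeds a sufficiently large absolute constant $z_0$, take $x_0=\mu-z\sqrt\beta$ and $x_1=\mu+z\sqrt\beta$. By \eqref{eq:conc}, $F(x_0)\le Ce^{-cz^2}$ and $F(x_1)\ge1/2$, and the claim follows. If $z\le z_0$, Chebyshev's inequality and \eqref{eq:mgf} give an interval of length $C\sqrt\beta$ with $F_+(x_1)-F_+(x_0)\ge1/2$. Then
\[
\log F(x_1)-\log F(x_0)\ge F(x_1)-F(x_0)\ge\frac{(1-\varepsilon)z^2}{2z_0^2},
\]
so the claim holds in this case too.

By \eqref{eq:z}, $[x_0,x_1]$ is covered by at most $Cz\sqrt\beta$ consecutive intervals of length $\log2$. On one of them, $\log F$ increases by at least $c(1-\varepsilon)z/\sqrt\beta=c/\Lambda$.
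\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
We have $\log(1+x)<x$ for $x>0$, and $\log(1+x)\ge x/2$ for $0\le x\le1$. Lemma \ref{lem:eta} therefore gives, for every $r\ge1$,
\begin{equation}\label{eq:imp}
\Lambda\le\frac{c_0}{\eta_+(p,r)}\ \Longrightarrow\ \eta(S)>\eta_+(p,r),\qquad
\Lambda\ge\frac4{\eta_-(p,r)}\ \Longrightarrow\ \eta(S)\le\eta_-(p,r).
\end{equation}
Set $c_p=c_0/\eta_+(p,1)$ and $C_p=4/\eta_-(p,1)$. Both parts now follow from Lemma \ref{lem:rep} and Theorem \ref{thm:doubling} with $r=1$. In (i), the constant $\|\bx\|^2\prod_{\ell<d}\sigma_\ell^2$ is absorbed into $\tau$. The rates follow from \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:depth}}
\begin{proof}
Here $\beta=(d-1)/n$, $1-\varepsilon=(1-2^{-n})^{d-1}$ and $1\le\log(e/\varepsilon)\le2n$.

For (a), we always have $\Lambda\ge\sqrt{(d-1)/2}\,/n$. In the other direction, suppose that $d\le c_p'n^2$. For large $n$ we then have $\varepsilon\le d2^{-n}\le2^{-n/2}$, and so $\Lambda\le C\sqrt d/n$ with $C$ absolute. Theorem \ref{thm:main} applies once $c_p'$ is small enough and $C_p'$ is large enough.

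For (b),
\[
\log\Lambda=d\,|\log(1-2^{-n})|+\tfrac12\log d+O_n(1).
\]
The term $\log d$ is positive, and it is $O_n(\log p)$ when $d\le d_*$. Comparison with $\log c_p$ and $\log C_p$ proves the claim.
\end{proof}

\section{Proof for Section 5}

\subsection{Proof of Theorem \ref{thm:kl}}
\begin{proof}
If $\pi$ has mixing variance $V$, rescaling gives $R_v(\bt,\pi)=vR(\bt/\sqrt v,\delta_{V/v})$. By \eqref{eq:kl}, $\hat p_\pi$ is minimax whenever $V/v$ satisfies Stein's condition for all $v\in[v_w,v_x]$. In (i) this holds because $\tau/v\ge\tau_0$.

For (ii), suppose first that $\Lambda\le c_0/\eta_+(p,r)$. By \eqref{eq:imp}, we may take $\tau$ from Theorem \ref{thm:doubling}(i). Scale the hyperprior so that $V=v_x\tau SB$. Then $V/v=t\tau SB$ with $t=v_x/v\in[1,r]$, as required.

Suppose next that $\Lambda\ge4/\eta_-(p,r)$. Take any hyperprior, and any $\bt$ with $\|\bt\|^2=(p+1)v_x$. For $v\in[v_w,v_x]$ we have $p+1\le\|\bt\|^2/v\le r(p+1)$. Theorem \ref{thm:doubling}(ii), applied to $H/v$, gives $R_v(\bt,\pi)>pv$. By \eqref{eq:kl}, $\hat p_\pi$ is not minimax. The statement about depth follows as in Corollary \ref{cor:depth}(a).

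It remains to prove admissibility in the minimax cases, by the standard argument also used in \cite{CW}. The Bayes risk of $\hat p_\pi$ is finite. The Bayes risk of any other rule $\tilde p$ exceeds it by the average of $KL(\hat p_\pi(\cdot\mid\boldsymbol X),\tilde p(\cdot\mid\boldsymbol X))$ under the marginal law of $\boldsymbol X$, which has a positive density. A rule whose risk is nowhere larger must therefore equal $\hat p_\pi$ almost everywhere, and so it has the same risk function.
\end{proof}

\end{document}
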